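# Supremal Covert Attackers Against Unknown Supervisors When Controllable Events Are Observable: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary knows a plant and a finite set of observations produced under an unknown safe supervisor. It can replace or delete some sensor readings, and enable or disable some controllable events. It must stay covert and be able to cause damage against every safe supervisor consistent with the observations. Assuming that controllable events are observable, Tai, Lin, Zhu and Su showed that the existence of such an attacker is decidable, and that a supremal one can be synthesized whenever one exists. We give a short, self-contained proof under the same assumption. A run depends on the supervisor only through a finite set of strings that the supervisor must allow. Hence damage can be tested on the least consistent supervisor, and covertness on the greatest safe one with one finite-state check. The resulting procedure is singly exponential, whereas the earlier bound was doubly exponential.

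*Index terms:* Discrete-event system, covert attack, unknown supervisor, supervisor synthesis, supremality

## I. Introduction

Attacks on supervisory control systems have mostly been studied for an adversary who knows the supervisor. Under a normality assumption, the supremal covert sensor attacker is constructed in [1]. Sensor attackers are obtained from games in [2], and the synthesis of actuator and sensor attackers is reduced to supervisor synthesis in [3], [4].

In [5], knowledge of the supervisor is replaced by a finite set of observations. Infinitely many supervisors may agree with these observations, and the attacker has to succeed against all of them. The method of [5] is sound but incomplete. Tai, Lin, Zhu and Su [6] (see [7] for an earlier version) gave a complete solution when controllable events are observable. They synthesize a command-nondeterministic supervisor, prune it with an automaton built from the observations, and add the effects of attack. They combine the result with an attacked and completed least supervisor, and then perform a second partial-observation synthesis. We know of no other proof of their theorem.

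In this paper, we reprove that theorem for the same model and under the same assumption. The contributions are the following.

- We prove one transfer theorem, which says when a run under one supervisor can be replayed under another. Both the covertness test and the damage test follow from it. No command-nondeterministic supervisor is built, and no result of [6] is used.
- We obtain the supremal attacker by deleting states from a fully observed plant. The procedure is singly exponential, and some instances require an attacker of exponential size. Thus the doubly exponential bound, whose tightness is left open in [6], is not tight for this problem.

The model, the problem and the decidability theorem are those of [6]. Testing damage on the least consistent supervisor is an idea from [5], [6], and the reduction to supervisor synthesis goes back to [3], [4]. Our covertness test can be read as an exact version of the rule in [5] that treats leaving the recorded observations as a risk. Our transformed plant differs from that of [6]. Remark IV.1 explains why the reduction cannot be proved for the latter as printed in the arXiv version.

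Section II fixes the notation, and Section III describes the model. Section IV gives the synthesis procedure and its correctness, and Section V concludes. Three proofs are placed in the appendices.

## II. Preliminaries

Automata are finite and deterministic, with partial transition functions. We write $L$ and $L_m$ for closed and marked behavior, and $\|$ for synchronous product. We write $t\le s$ if $t$ is a prefix of $s$, $t<s$ if it is a proper prefix, and $\overline F$ for the prefix closure of $F$.

Let $C\subseteq\Delta\subseteq\Lambda$ be alphabets. A *supervisor over the control constraint* $(C,\Delta)$ is an automaton $X$ over $\Lambda$ in which every event outside $C$ is defined at every state, and every event outside $\Delta$ is a self-loop. Put $K_X=L(X)\cap\Delta^*$. A string belongs to $L(X)$ iff its projection onto $\Delta$ belongs to $K_X$.

Let $U=\Delta-C$. Call $K\subseteq\Delta^*$ *$U$-closed* if it is prefix-closed and $KU\subseteq K$. The languages $K_X$ are exactly the nonempty regular $U$-closed languages: to recover $X$, add the self-loops to an automaton generating $K$. The following formulas are classical [8], [9].

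**Proposition II.1.** *Let $F\subseteq\Delta^*$ be regular. The least $U$-closed language containing $F$ and the greatest $U$-closed language avoiding $F$ are, respectively,*

$$\mathrm{cl}_U(F)=\overline F\,U^*,\qquad \mathrm{av}_U(F)=\{h\in\Delta^*\mid \mathrm{cl}_U(\{h\})\cap F=\emptyset\}.$$

*Both are regular and computable.*

*Proof:* The regular language $\overline F U^*$ is $U$-closed and lies in every $U$-closed superset of $F$. The union of all $U$-closed languages avoiding $F$ is $U$-closed, and it contains $h$ iff $\mathrm{cl}_U(\{h\})$ avoids $F$. To generate it, take a complete automaton for $F$ and delete every state from which a string in $U^*$ leads to a marker state. ∎

## III. Component Models Under Sensor-Actuator Attack

We recall the model of [6]. The event set is $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, split into controllable and uncontrollable events, and into observable and unobservable events. **Throughout, $\Sigma_c\subseteq\Sigma_o$.** Let $P_o$ be the projection onto $\Sigma_o$, and let $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$ be the set of commands.

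The attacker can tamper with the readings of the events in $\Sigma_{s,a}\subseteq\Sigma_o$, and can enable or disable the events in $\Sigma_{c,a}\subseteq\Sigma_c$. For $\sigma\in\Sigma_{s,a}$, the letter $\sigma^\#$ means that the attacker sends the reading $\sigma$ to the supervisor. The letter $stop$ ends a round of attack. The full alphabet is $\Sigma_a=\Sigma\cup\Sigma_{s,a}^\#\cup\Gamma\cup\{stop\}$.

### A. Sensor attack constraints $AC$

The automaton $AC$ over $\Sigma_a$ has three states.

- At the initial state, $\Sigma_{uo}\cup\Gamma$ self-loops, $\Sigma_{s,a}$ leads to $q_0$, and $\Sigma_o-\Sigma_{s,a}$ leads to $q_1$.
- From $q_0$, every letter of $\Sigma_{s,a}^\#$ leads to $q_1$.
- From $q_0$ and $q_1$, the letter $stop$ leads to the initial state. Taking it at $q_0$ deletes the reading.

Define a morphism $r:\Sigma_a^*\to\Sigma_o^*$ by $r(\sigma)=\sigma$ for $\sigma\in\Sigma_o-\Sigma_{s,a}$, by $r(\sigma^\#)=\sigma$, and by $r(e)=\varepsilon$ for all other letters. We call $r(s)$ the *record* of $s$; it is what the supervisor has received. A letter $e$ with $r(e)=\sigma\neq\varepsilon$ is a *delivery* of $\sigma$.

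### B. Plant $G$

The plant $G$ is an automaton over $\Sigma$ with state set $Q$. Its marker states are the deadlocked damage states $Q_d$. Put

$$N=P_o(L(G)),\qquad D=P_o(L_m(G)).$$

**Example III.1.** Let $\Sigma=\Sigma_o=\{a,b,c\}$, $\Sigma_c=\{c\}$, $\Sigma_{s,a}=\{a,b\}$ and $\Sigma_{c,a}=\emptyset$. Let $G$ start at $0$ and consist of the paths $0\xrightarrow{a}1\xrightarrow{c}d$ and $0\xrightarrow{b}2\xrightarrow{c}3$, with $Q_d=\{d\}$. Then $D=\{ac\}$.

### C. Command execution $CE^A$ under actuator attack

The automaton $CE^A$ over $\Sigma\cup\Gamma$ is either *idle*, as it is initially, or *holds* a command.

- When it is idle, $\Sigma_{uc}$ self-loops, and a letter $\gamma\in\Gamma$ makes it hold $\gamma$.
- When it holds $\gamma$, $\Sigma_{uo}$ self-loops, and every event in $\Sigma_o\cap(\gamma\cup\Sigma_{c,a})$ makes it idle.

### D. Unknown supervisor $BT(S)^A$ under attack

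The plant is controlled by a supervisor $S$ over $(\Sigma_c,\Sigma_o)$. From now on, $U=\Sigma_o-\Sigma_c$. Without attack, the possible observations are $P_o(L(G\|S))=N\cap K_S$.

The adversary knows a nonempty, finite, prefix-closed set $O\subseteq\Sigma_o^*$, generated by an automaton $M_o$. The supervisor $S$ is *safe* if $G\|S$ cannot reach $Q_d$, that is, if $K_S\cap D=\emptyset$. It is *consistent* if $O\subseteq N\cap K_S$. We call it *admissible* if it is both. As in [6], $O$ was recorded under a safe supervisor, so an admissible supervisor exists and $O\subseteq N$.

The attacked supervisor $BT(S)^A$ has alphabet $\Sigma_a-\{stop\}$. It has a deadlocked state $q^{detect}$, and states $w^{com}$ and $w$ for each $w\in N\cap K_S$. It starts at $\varepsilon^{com}$ and has the following transitions.

- **(R1)** At $w^{com}$, the command $\Gamma_S(w)=\Sigma_{uo}\cup\{\sigma\in\Sigma_o\mid w\sigma\in K_S\}$ leads to $w$.
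- **(R2)** At $w$, a delivery of $\sigma$ leads to $(w\sigma)^{com}$ if $w\sigma\in N\cap K_S$, and to $q^{detect}$ otherwise.
- **(R3)** At $w$, $\Sigma_{uo}$ self-loops. An event $\sigma\in\Sigma_{s,a}$ self-loops if $\sigma\in\Sigma_{c,a}$ or $w\sigma\in N\cap K_S$.

Strings $w$ that lead to the same state of $S$ and the same state of the observer of $G$ name the same states, so the automaton is finite.

These rules give the behavior defined in [6, Sec. III-D]. Indeed, commands cannot disable unobservable events, so the monitor used there accepts $\sigma$ after $w$ exactly when $w\sigma\in N\cap K_S$. One may prefer to let all of $\Sigma_{s,a}$ self-loop in (R3); our proofs apply to that variant too.

### E. Sensor-actuator attacker

Let $\Delta=\Sigma_o\cup\Sigma_{s,a}^\#\cup\{stop\}$. An attacker $\mathcal A$ is a supervisor with alphabet $\Sigma_a$ over the control constraint $(\Sigma_{c,a}\cup\Sigma_{s,a}^\#\cup\{stop\},\,\Delta)$. By Section II, attackers correspond to the nonempty regular $V$-closed languages $K_{\mathcal A}\subseteq\Delta^*$, where $V=\Sigma_o-\Sigma_{c,a}$. The projection $\pi(s)$ of a string $s$ onto $\Delta$ is its *history*.

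## IV. Synthesis of Supremal Covert Attackers Against Unknown Supervisors

Let $\mathcal B_S=G\|CE^A\|AC\|BT(S)^A$. The attacked closed loop is $\mathcal B_S\|\mathcal A$, and

$$L(\mathcal B_S\|\mathcal A)=\{s\in L(\mathcal B_S)\mid \pi(s)\in K_{\mathcal A}\}.\tag{1}$$

**Definition IV.1.** The attacker $\mathcal A$ is *covert* against $S$ if $\mathcal B_S\|\mathcal A$ cannot reach $q^{detect}$ with the plant outside $Q_d$. It is *damage-reachable* against $S$ if $\mathcal B_S\|\mathcal A$ can reach $Q_d$. It is *successful* if it has both properties against every admissible $S$.

**Definition IV.2.** A successful attacker $\mathcal A$ is *supremal* if $L(\mathcal B_S\|\mathcal A')\subseteq L(\mathcal B_S\|\mathcal A)$ for every successful $\mathcal A'$ and every admissible $S$.

**Problem 1.** Given $G$, $O$ and $(\Sigma_o,\Sigma_{s,a},\Sigma_{c,a})$, decide whether a successful attacker exists and, if so, synthesize a supremal one.

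A *run under $S$* is a string of $L(\mathcal B_S)$ none of whose proper prefixes reaches $q^{detect}$. It is *detected* if it ends at $q^{detect}$, and *damaging* if it ends with the plant in $Q_d$. Only $stop$ can follow a detection, and it moves neither the plant nor the supervisor. So Definition IV.1 can be checked on runs alone.

### A. Main idea

Each run requires the supervisor to allow finitely many strings, which we call its demands. Any supervisor that allows the demands can replay the run.

It follows that a damaging run under the least admissible supervisor works under all admissible supervisors. It also follows that every admissible supervisor's runs can be replayed under the greatest one. To find out whether some admissible supervisor detects such a run, it suffices to try the least supervisor that allows both $O$ and the demands.

### B. Solution methodology

**Step 1: The two extreme supervisors.** Put

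$$K^\downarrow=\mathrm{cl}_U(O),\qquad K^\uparrow=\mathrm{av}_U(D).$$

By Proposition II.1, $S$ is admissible iff $K^\downarrow\subseteq K_S\subseteq K^\uparrow$. Since an admissible supervisor exists, $K^\downarrow$ and $K^\uparrow$ themselves define admissible supervisors $S^\downarrow$ and $S^\uparrow$.

**Step 2: Transfer of runs.** The set of *demands* of a run $s$ is

$$R(s)=\{r(t)\mid t<s\}\ \cup\ \{r(t)\sigma\mid t\sigma\le s,\ \sigma\in\Sigma_o-\Sigma_{c,a}\}.$$

The first part says that the earlier records were accepted. The second says that the events which the attacker cannot enable were enabled by the supervisor.

**Theorem IV.1 (Transfer).** *Let $s$ be a run under a supervisor $S$.*

*(a) The run $s$ is detected iff $r(s)\notin N\cap K_S$.*

*(b) $R(s)\subseteq K_S$.*

*(c) If $S'$ is a supervisor with $R(s)\subseteq K_{S'}$, then changing only the commands in $s$ gives a run under $S'$.*

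*Proof:* See Appendix A. ∎

In case (c), we say that $s$ *transfers* to $S'$. The new run has the same history, record, demands and final plant state.

**Step 3: The two tests.** A run $s$ *ends in a guess* if its last letter delivers a controllable event and $r(s)\notin O\cup R(s)$. Informally, neither the observations nor the run itself show that this event is enabled. Define

$$
\begin{aligned}
E&=\{\pi(s)\mid s\text{ is a non-damaging run under }S^\uparrow\text{ that is detected or ends in a guess}\},\\
W&=\{\pi(s)\mid s\text{ is a damaging run under }S^\downarrow\}.
\end{aligned}
$$

**Proposition IV.1.** *The languages $E$ and $W$ are regular and computable.*

*Proof:* The runs under $S$ are generated by $\mathcal B_S$ with the transitions after detection removed. Projection preserves regularity, so it remains to recognize guesses.

Suppose the last letter of $s$ delivers $\sigma$. For $t<s$, the record $r(t)$ is shorter than $r(s)$. Hence $r(s)\in R(s)$ iff $\sigma\notin\Sigma_{c,a}$ and the plant event $\sigma$ occurs in $s$ after the previous delivery (or anywhere in $s$, if there is none). Guesses are therefore recognized by an automaton $T$ that runs $M_o$ on the record and remembers the controllable events fired since the last delivery. ∎

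**Theorem IV.2.** *An attacker $\mathcal A$ is covert against every admissible supervisor iff $K_{\mathcal A}\cap E=\emptyset$.*

*Proof:* See Appendix B. ∎

**Theorem IV.3.** *An attacker $\mathcal A$ is damage-reachable against every admissible supervisor iff $K_{\mathcal A}\cap W\neq\emptyset$.*

*Proof:* By (1), the condition says that $\mathcal A$ is damage-reachable against $S^\downarrow$, so it is necessary. Conversely, a damaging run $s$ under $S^\downarrow$ satisfies $R(s)\subseteq K^\downarrow\subseteq K_S$ for every admissible $S$. It therefore transfers to a damaging run under $S$ with the same history. ∎

**Step 4: Synthesis of the attacker.**

**Procedure 1.**

1. Compute complete automata over $\Delta$ for $E$ and $W$, and let the transformed plant $\mathcal P$ be their product. Declare the states reached by $E$ forbidden and the states reached by $W$ marked.
2. Compute $K^\star=\mathrm{av}_V(E)$ by the state deletion of Proposition II.1. This is the language of the supremal safe supervisor for $\mathcal P$.
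3. If $K^\star\cap W=\emptyset$, report that no successful attacker exists. Otherwise, return the attacker $\mathcal A^\star$ with $K_{\mathcal A^\star}=K^\star$.

**Theorem IV.4 (Main theorem).** *Assume that $\Sigma_c\subseteq\Sigma_o$ and that $O$ was recorded under a safe supervisor.*

*(a) An attacker $\mathcal A$ is successful iff $\mathcal P\|\mathcal A$ reaches no forbidden state and reaches some marker state.*

*(b) A successful attacker exists iff $K^\star\cap W\neq\emptyset$. In that case, $\mathcal A^\star$ is successful and supremal.*

*In particular, Problem 1 is decidable, and Procedure 1 solves it.*

*Proof:* Part (a) restates Theorems IV.2 and IV.3.

If $\mathcal A$ is successful, then $K_{\mathcal A}$ is $V$-closed, avoids $E$ and meets $W$. Hence $K_{\mathcal A}\subseteq K^\star$, and $K^\star$ meets $W$.

Conversely, if $K^\star$ meets $W$, it is a nonempty regular $V$-closed language that avoids $E$. So $\mathcal A^\star$ exists and is successful. It is supremal by (1), since $K_{\mathcal A}\subseteq K^\star$ for every successful $\mathcal A$. All steps are effective by Propositions II.1 and IV.1. ∎

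We next consider complexity, which plays no part in the proof above. Let $n=|Q|$, and let $m$ be the number of states of $M_o$.

**Theorem IV.5.** *Under the assumptions of Theorem IV.4, Procedure 1 can be run in time polynomial in $m$, $|\Sigma|$ and $2^n$, with the attacker's self-loops on $\Gamma$ left implicit. The attacker it returns has $O(m|\Sigma|4^n)$ states. For every $n\ge5$, there is a solvable instance with $|\Sigma|=4$ and $m=1$ in which every supremal attacker has at least $2^{n-4}$ states.*

*Proof:* See Appendix C. ∎

**Example IV.1.** In Example III.1, $K^\uparrow=\Sigma^*-ac\Sigma^*$. Under $S^\uparrow$, the event $c$ can fire only when the record is $b$. It is then accepted, and $bc$ is a demand. Hence $E=\emptyset$ for every choice of $O$.

For $O=\{\varepsilon,a,b\}$, the supervisor $S^\downarrow$ never enables $c$. Then $W=\emptyset$, and no attacker succeeds. If $bc$ is added to $O$, then $a\,b^\#\,stop\,c\in W$, and the attacker that disables nothing is supremal.

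**Remark IV.1.** Theorem IV.4 gives the conclusions of [6, Theorems IV.5–IV.8], with $\mathcal P$ in place of the transformed plant built there. As printed in the arXiv version, that plant does not have property (a), because the state $q^{risk}$ of its least-supervisor component is marked.

To see this, take Example IV.1 with $O=\{\varepsilon,a,b\}$, and let $\gamma_0=\{a,b\}$ and $\gamma_1=\Sigma$. In the plant of [6], the string $\gamma_0\,a\,b^\#\,stop\,\gamma_1\,c$ reaches $d$ and $q^{risk}$, so it is marked. No covertness-breaking state is reachable. That test therefore reports success, although no attacker can cause damage against $S^\downarrow$. Defining $W$ by actual runs under $S^\downarrow$ avoids the problem.

## V. Conclusions

When controllable events are observable, the admissible supervisors form an interval of languages, and a run transfers to any supervisor that allows its demands. These two facts give the decidability and supremality theorem of [6], together with a singly exponential procedure. The case of unobservable controllable events and the goal of nonblocking damage are not addressed here.

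## Appendix A: Proof of Theorem IV.1

(a) Use induction on the prefixes $t$ of $s$. By (R1)–(R3), after $t$ the supervisor is at $r(t)$ or $r(t)^{com}$ if $r(t)\in N\cap K_S$, and at $q^{detect}$ otherwise.

(b) A delivery either is an observable plant event or, by $AC$, directly follows one. So $CE^A$ is idle after every delivery. Consequently,

$$\text{any command held after a prefix } t \text{ equals } \Gamma_S(r(t)).\tag{2}$$

If $t<s$, then $t$ is not detected, so $r(t)\in K_S$ by (a). Now let $t\sigma\le s$ with $\sigma\in\Sigma_o-\Sigma_{c,a}$. If $\sigma\in U$, then $r(t)\sigma\in K_S$ because $K_S$ is $U$-closed. Otherwise, $CE^A$ accepts $\sigma$ only while holding a command that contains it, and (2) gives $r(t)\sigma\in K_S$.

(c) Whenever a prefix $t$ of $s$ is followed by a command, replace that command by $\Gamma_{S'}(r(t))$. We show by induction that, after each $t<s$ and its modified copy, the two loops correspond as follows, where $w=r(t)$:

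- $G$ and $AC$ are in the same states in both loops;
- $CE^A$ is idle in both, or holds $\Gamma_S(w)$ and $\Gamma_{S'}(w)$, respectively;
- the supervisors are both at $w$ or both at $w^{com}$.

This holds initially. Let $e$ be the letter following $t$. If $e$ is a command, its replacement is enabled by (R1).

Otherwise, only two enabling conditions depend on the supervisor: membership in the held command, and membership in $K_S$ in (R3). They matter only when $e$ is an event $\sigma\in\Sigma_o-\Sigma_{c,a}$. In that case $w\sigma\in R(s)\subseteq K_{S'}$, so both conditions hold for $S'$.

Thus the next letter is enabled under $S'$, and it moves $G$, $AC$ and $CE^A$ correspondingly. If $te<s$, then $r(te)\in N\cap K_S$ by (a), and $r(te)\in R(s)\subseteq K_{S'}$. So neither supervisor moves to $q^{detect}$, and the correspondence persists. ∎

## Appendix B: Proof of Theorem IV.2

By (1), it suffices to show that $E$ is the set of histories of detected, non-damaging runs under admissible supervisors.

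Let $s$ be such a run under $S$. Since $R(s)\subseteq K_S\subseteq K^\uparrow$, it transfers to a run $s'$ under $S^\uparrow$. If $s'$ is detected, then $\pi(s)\in E$. If not, Theorem IV.1(a) gives $r(s)\in N$, and hence $r(s)\notin K_S$. The last letter of $s$ delivers some $\sigma$, and $r(s)=w\sigma$ with $w\in K_S$. Since $K_S$ is $U$-closed, $\sigma$ is controllable. Since $O\cup R(s)\subseteq K_S$, we have $r(s)\notin O\cup R(s)$. So $s'$ ends in a guess, and again $\pi(s)\in E$.

Conversely, let $s$ be a non-damaging run under $S^\uparrow$ that witnesses $\pi(s)\in E$. If $s$ is detected, take $S=S^\uparrow$. If it ends in a guess, define $S$ by

$$K_S=\mathrm{cl}_U(O\cup R(s)).$$

This language is regular and lies between $K^\downarrow$ and $K^\uparrow$. So $S$ is admissible, and $s$ transfers to $S$.

The record $r(s)$ ends in a controllable event, so it can belong to $K_S$ only as a prefix of a member of $O\cup R(s)$. But $O$ is prefix-closed, and no member of $R(s)$ is longer than $r(s)$. Membership would thus force $r(s)\in O\cup R(s)$, which a guess excludes. Hence $r(s)\notin K_S$, and the transferred run is detected by Theorem IV.1(a). ∎

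## Appendix C: Proof of Theorem IV.5

*Upper bound.* The observer of $G$, including the empty estimate, has at most $2^n$ states and recognizes $N$ and $D$. By Proposition II.1, $S^\uparrow$ is obtained from it by deleting states. So $BT(S^\uparrow)^A$ has $O(2^n)$ reachable states. Adding one sink state to $M_o$ realizes $S^\downarrow$, so $BT(S^\downarrow)^A$ has $O(m2^n)$ states. By (2), a held command is determined by the supervisor's state, and $\Gamma$ is never enumerated.

At most one command is issued between consecutive deliveries, and a controllable event uses it up. Hence $T$ needs to remember at most one controllable event, and $O(m|\Sigma|)$ states suffice for it.

Apply the subset construction for $\pi$ to the runs of $\mathcal B_{S^\uparrow}\|T$ and of $\mathcal B_{S^\downarrow}$. Consider a history $h$ whose last letter is not $stop$. After that letter, $AC$ permits no letter outside $\Delta$, and $CE^A$ is idle. The states of $AC$, $T$ and the supervisor are determined by $h$. So the subset reached by $h$ has the form $X\times\{z\}$, where $X\subseteq Q$ and $z$ takes $O(m|\Sigma|2^n)$ values.

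Every other nonempty history is $h\,stop$ for such an $h$, and its subset is determined by that of $h$. The automata for $E$ and $W$ therefore have $O(m|\Sigma|4^n)$ states. The attacker is obtained by deleting states of the first, and the remaining steps are graph searches.

*Lower bound.* We use the textbook language of strings whose $k$-th letter from the end is $a$. Let $k=n-4$ and $\Sigma=\{a,b,c,\tau\}$. Take $\Sigma_{uo}=\{\tau\}$, $\Sigma_c=\Sigma_{c,a}=\{c\}$, $\Sigma_{s,a}=\emptyset$ and $O=\{\varepsilon\}$. The plant has states $0,\dots,k+1,f,d$, starts at $0$, and has $Q_d=\{d\}$. Its transitions are

$$0\xrightarrow{a,b}0,\quad 0\xrightarrow{c}d,\quad 0\xrightarrow{\tau}1\xrightarrow{a}2,\quad i\xrightarrow{a,b}i+1\ \ (2\le i\le k),\quad k+1\xrightarrow{c}f.$$

For every $x\in\{a,b\}^*$, we have $xc\in D$. So under any safe supervisor, firing $c$ is detected, and nothing else is. After the observation $x$, firing $c$ can lead to $d$. It can also lead to $f$ exactly when the $k$-th letter from the end of $x$ is $a$.

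The attacker that disables $c$ in exactly that case, and disables nothing else, is successful. A supremal attacker must therefore allow all rounds $a\,stop$ and $b\,stop$, and must treat $c$ in the same way after them. If two words of length $k$ differ in position $i$, appending $b^{i-1}$ makes this decision differ. Their histories thus lead to $2^k$ distinct states. ∎
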